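\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rque}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Ex}{\mathcal{E}}

\title{A Characterization of the Dimensions in which Extrapolated Bagging Attains the Optimal Mean Squared Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How far can resampling reduce the Mean Squared Error (MSE) of a statistical estimator? For a regression coefficient fitted on $n$ points in dimension $d$, the bias can dominate the MSE as soon as $d\gg\sqrt n$, and the jackknife moves this barrier to about $n^{2/3}$. We study bagging at order $\log n$ batch sizes, combined with explicit signed weights that depend neither on the estimator nor on $d$. We prove that this single polynomial-time scheme reaches the optimal MSE up to the largest order of dimension at which any method can. The covariates are sub-Gaussian with an unknown law, and the model may be misspecified. For least squares, the scheme has MSE of order $1/n$ for $d\le cn$ and is efficient for $d=o(n)$, and no estimator is efficient otherwise. For logistic regression and other convex analytic losses, it has MSE of order $1/n$ for $d\le cn/\log n$ and is efficient for $d=o(n/\log n)$. The logarithm is necessary: when $d\gg n/\log n$, every estimator of a logistic coefficient has worst-case MSE at least $n^{-o(1)}$.
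\end{abstract}

\section{Introduction}

Bagging \cite{breiman} recomputes an estimator on $N$ random batches of size $m$ and averages the results. Mihelich, Dognin, Shu and Blot \cite{source} asked when this lowers the MSE, and how $m$ and $N$ should be chosen. They showed that the MSE has the form $F/N+G$ and that the bias does not depend on $N$. For the sample variance, they found a gain of order $n^{-2}$ when the kurtosis exceeds $3/2$. This agrees with earlier work: for a smooth statistic in fixed dimension, bagging acts only on the higher-order terms \cite{chenhall,buja,friedman}.

When the dimension $d$ grows, these terms can become the main part of the error. A regression coefficient may have standard deviation $n^{-1/2}$ and bias $d/n$, so the classical theory of $M$-estimators requires, in general, $d^2\ll n$ \cite{huber,portnoy,heshao}. The question of \cite{source} then becomes: what is the smallest possible MSE, and can it be reached just by rerunning the estimator on batches?

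Several works go beyond $\sqrt n$. A first-order bias correction reaches $d\ll n^{2/3}$ for least squares \cite{ckr}. The jackknife reaches the same range, up to logarithms, for general estimating equations, including generalized linear models \cite{lin}. Corrections of higher fixed order reach $d\le n^\alpha$, with $\alpha<1$, for smooth functionals in a number of models \cite{kchain,kjack,kli}. For least squares and related functionals, explicit expansions of growing order come within logarithms of $n$ \cite{hoif,ck}; the best condition we know is $d\log^2n=o(n)$ \cite{ck}. Results for $d$ proportional to $n$, such as \cite{sur,clm}, use a correctly specified model together with a Gaussian or partly known design. To our knowledge, the exact threshold without such assumptions was not known for least squares or for logistic regression.

This paper determines both thresholds. It makes three contributions.
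\begin{itemize}
\item We bound the MSE of an arbitrary estimator under \emph{extrapolated bagging}, a signed combination of bagged estimators with $K$ batch sizes. The weights are exponentially large in $K$, but they amplify only the Monte Carlo error and the part of the estimator that is not a polynomial of degree $K$. This allows $K$ of order $\log n$ with no loss in the dimension.
\item We prove that the scheme is efficient for least squares when $d=o(n)$, and for convex analytic losses when $d=o(n/\log n)$. The second result rests on a holomorphic continuation of the estimator along the line that joins the true law to the empirical law.
\item We prove lower bounds, valid for all estimators, that match both ranges. For logistic regression, the best possible MSE changes from order $1/n$ to $n^{-o(1)}$ as $d$ crosses the order $n/\log n$.
\end{itemize}

The form of the estimator is classical. It is a generalized jackknife \cite{sgo}, and combinations of a fixed number of well-separated batch sizes were analyzed by Jiao and Han \cite{jiao} and by Koltchinskii \cite{kjack}. What is new is the analysis at growing order, its application to $M$-estimators, and the resulting thresholds. The proofs also use Hoeffding's orthogonality relations \cite{hoeffding}, the leave-one-out method of \cite{elkaroui}, and the second moment method for mixtures \cite{ingster}. The logistic lower bound hides an oscillation in an unknown direction, in the spirit of constructions for deconvolution \cite{fan} and for statistical queries \cite{dks}.

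Section~\ref{sec:2} treats general estimators. Section~\ref{sec:3} treats regression and states the lower bounds. Section~\ref{sec:4} gives two exact computations. All proofs are in the supplementary material that follows the conclusion.

\section{Bagged Estimators: Several Batch Sizes at Once}\label{sec:2}

\subsection{Notations, Definitions}

Let $L=(X_1,\dots,X_n)$ be an i.i.d.\ sample from a law $P$, and let $\theta\in\R$ be the statistic of interest. An estimator $\hat\theta$ is a symmetric function of a sample of any size. We write $\hat\theta_m=\hat\theta(X_1,\dots,X_m)$ and assume that it is square integrable. For $U\subset\{1,\dots,n\}$ we put $L_U=(X_i)_{i\in U}$. We write $\|\cdot\|_p$ for the $L^p$ norm, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix, and $(m)_k=m(m-1)\cdots(m-k+1)$.

Fix $K\ge2$ with $n\ge4K$. For $j=1,\dots,K$, define
\begin{equation}\label{weights}
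m_j=(K+j)\Big\lfloor\frac n{2K}\Big\rfloor\in[n/4,n],\qquad
w_j=\frac{(-1)^{K-j}(K+j)^{K-1}}{(j-1)!\,(K-j)!}.
\end{equation}
Let $B=(U^{j,i})_{j\le K,\,i\le N}$ be independent uniform subsets of $\{1,\dots,n\}$, where $U^{j,i}$ has size $m_j$. Unlike in \cite{source}, batches are thus drawn without replacement. The extrapolated bagging estimator is
\begin{equation}\label{est}
\tilde\theta(L,B)=\sum_{j=1}^Kw_j\,\frac1N\sum_{i=1}^N\hat\theta(L_{U^{j,i}}).
\end{equation}

An \emph{expansion} is a family of symmetric functions $h_k$ of $k$ observations, $1\le k\le K$, with two properties. Each $h_k$ integrates to zero under $P$ in any one of its arguments, and each $h_k(X_{i_1},\dots,X_{i_k})$ is square integrable, repeated indices included. With $X_0,X_1,\dots$ i.i.d., set
\begin{align*}
V_{k,m}&=m^{-k}\sum_{1\le i_1,\dots,i_k\le m}h_k(X_{i_1},\dots,X_{i_k}),\\
D_{k,m}&=m^{-(k-1)}\sum_{1\le i_2,\dots,i_k\le m}h_k(X_0,X_{i_2},\dots,X_{i_k}),\\
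\rho&=\max_{n/4\le m\le n}\Big\|\hat\theta_m-\theta-\sum_{k=1}^KV_{k,m}\Big\|_2 .
\end{align*}
The expansion is used only in the analysis. In our applications $h_1$ is the influence function of $\theta$, and $\sigma^2/n$ is the efficient variance, where $\sigma^2=\E h_1(X_1)^2$. For any estimator $\theta'$, define the excess error
\[
\Ex(\theta')=\E\Big(\theta'-\theta-\frac1n\sum_{i=1}^nh_1(X_i)\Big)^2 .
\]
We call $\theta'$ \emph{efficient} over a sequence of classes of laws if $n\Ex(\theta')\to0$ uniformly over these classes.

\subsection{MSE of Estimators with Extrapolated Bagging}

\begin{thm}\label{general}
For every estimator and every expansion,
\[
\MSE(\tilde\theta)=\frac FN+G,\qquad
\Big|\sqrt G-\sqrt{\sigma^2/n+Q}\Big|\le11^K\rho,
\]
and
\[
\Ex(\tilde\theta)\le\frac FN+2Q+2(11^K\rho)^2 .
\]
Here $F,G,Q\ge0$ do not depend on $N$, and for every integer $m\ge2K$,
\[
F\le121^K\max_j\MSE(\hat\theta_{m_j}),\qquad
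Q\le\frac1n\sum_{k=2}^Kk\Big(\frac{4m}n\Big)^{k-1}\E D_{k,m}^2 .
\]
\end{thm}

\begin{rque}
The weights do not appear in the bound on $Q$. The $K$ bagged estimators are strongly correlated, and the large weights cancel exactly on their polynomial parts. Bounding their variances one at a time would lose a factor exponential in $K$.
\end{rque}

\subsection{Bagging for Analytic Statistics}

Let $\xi(X)$ take values in a finite-dimensional normed space, with mean $\mu$ and empirical means $\bar\xi_m$. Suppose that $\theta=f(\mu)$, where
\[
f(\mu+u)=\theta+\sum_{k\ge1}A_k(u,\dots,u)\quad\text{for }\|u\|\le r/2,
\]
and $A_k$ is a symmetric $k$-linear form of norm at most $br^{-k}$. Suppose that $\hat\theta_m=f(\bar\xi_m)$ whenever $\|\bar\xi_m-\mu\|\le r/2$, and that $|\hat\theta_m-\theta|\le M$ always, with $M\ge b$. Put
\[
\delta=\frac1r\max_{n/4\le m\le n}\big(\E\|\bar\xi_m-\mu\|^{2K+2}\big)^{1/(2K+2)},\qquad
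v^2=\sup_{\|\Lambda\|\le1}\V\,\Lambda(\xi(X)),
\]
where the supremum is over linear forms.

\begin{thm}\label{analytic}
If $\delta\le1/4$, then Theorem~\ref{general} holds with $h_1=A_1(\xi-\mu)$ and
\[
\sigma^2\le\frac{b^2v^2}{r^2},\qquad Q\le\frac{13\,b^2v^2}{r^2}\,\frac{\delta^2}n,\qquad
\rho\le2M(2\delta)^{K+1}.
\]
Moreover $F\le121^K\big(b^2+M^2(2\delta)^{2K+2}\big)$.
\end{thm}

No constant here depends on the dimension. Suppose that $b$ and $v/r$ are bounded, that $M$ is polynomial in $n$, and that $K$ is of order $\log n$. Then $\delta\to0$, at any speed, makes $\tilde\theta$ efficient with polynomially many iterations.

\section{Regression Estimators}\label{sec:3}

Now let $X=(x,y)$ with $x\in\R^d$. Let $\ell(t,y)$ be a loss that is convex and differentiable in $t$, and put $\psi=\partial_t\ell$. The target is $\theta=a\cdot\beta^*$, where $a$ is a given unit vector and
\[
\E[x\,\psi(x\cdot\beta^*,y)]=0 .
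\]
No regression model is assumed to be true. With $H=\E[\partial_t\psi(x\cdot\beta^*,y)\,xx^\top]$, the influence function is
\begin{equation}\label{influence}
h_1(X)=-a^\top H^{-1}x\,\psi(x\cdot\beta^*,y).
\end{equation}
The base estimator $\hat\theta$ is $a\cdot\hat\beta$ truncated to $[-n,n]$, where $\hat\beta$ minimizes the empirical loss on the batch. We set $\hat\theta=0$ if there is no unique minimizer.

Fix $\kappa\ge1$. A random vector $Z$ is \emph{$\kappa$-sub-Gaussian} if $\|u\cdot Z\|_p\le\kappa\sqrt p$ for all unit $u$ and all $p\ge1$. Its coordinates need not be centered or independent. We use two classes of laws.
\begin{itemize}
\item $\mathcal L(d,\kappa)$, for the loss $(t-y)^2/2$: the vector $(x,y)$ is $\kappa$-sub-Gaussian and $H=\E xx^\top\succeq I/\kappa$.
\item $\mathcal G_\ell(d,\kappa)$, for a general loss: $x$ is $\kappa$-sub-Gaussian, $|\beta^*|\le\kappa$ and $H\succeq I/\kappa$. In addition, almost surely, $u\mapsto\psi(x\cdot\beta^*+u,y)$ extends holomorphically to the disk $|u|<1$, where it is bounded by $\kappa$.
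\end{itemize}
Any other fixed radius reduces to $1$ by rescaling. For the logistic loss $\log(1+e^{-yt})$, with $y=\pm1$, we have $\psi=(\tanh(t/2)-y)/2$, so the last condition holds for every law. It also holds, for a suitable $\kappa$, for the log-cosh and pseudo-Huber losses.

\subsection{MSE of Regression Coefficients with Extrapolated Bagging}

Let $n\ge3$, fix any $\gamma\in(0,1]$, and take $K=\lceil\gamma\log n\rceil$. In the next two theorems, $c,C>0$ depend only on $\kappa$ and $\gamma$.

\begin{thm}\label{ls}
If $d\le cn$, then for every $P\in\mathcal L(d,\kappa)$ we have $\sigma^2\le C$ and
\[
\Big|\MSE(\tilde\theta)-\frac{\sigma^2}n\Big|+\Ex(\tilde\theta)\le C\,\frac{d+\log n}{n^2}+C\,\frac{n^{5\gamma}}N .
\]
\end{thm}

\begin{thm}\label{glm}
If $d\le cn/\log n$, then for every $P\in\mathcal G_\ell(d,\kappa)$ we have $\sigma^2\le C$ and
\[
\Big|\MSE(\tilde\theta)-\frac{\sigma^2}n\Big|+\Ex(\tilde\theta)\le C\,\frac{(d+\log n)\log n}{n^2}+C\,\frac{n^{5\gamma}}N .
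\]
\end{thm}

Theorem~\ref{ls} follows from Theorem~\ref{analytic}. Theorem~\ref{glm} needs a different argument. The logistic score has complex poles and $|x|$ is of order $\sqrt d$, so the empirical score is in general holomorphic only on a ball of radius about $d^{-1/2}$ around $\beta^*$. This is smaller than the estimation error $\sqrt{d/n}$ when $d\gg\sqrt n$. We show instead that the estimator stays away from the poles along the one random complex line that matters.

\subsection{Asymptotic Analysis and Comparison with All Estimators}

\begin{thm}\label{lower}
There are absolute constants $\kappa_0,d_0,c,C>0$ such that the following holds for $\kappa\ge\kappa_0$, for $a=e_1$, and for every estimator $\theta'$, possibly randomized.
\begin{enumerate}
\item For least squares and $d_0\le d\le n^2$,
\[
\sup_{\mathcal L(d,\kappa)}\Ex(\theta')\ge c\,\frac d{n^2},\qquad
\sup_{\mathcal L(d,\kappa)}\MSE(\theta')\ge c\,\frac d{n^2}.
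\]
\item For the logistic loss and $d_0\le d\le n$,
\[
\sup_{\mathcal G_\ell(d,\kappa)}\MSE(\theta')\ge c\,\frac dn\,\exp\Big(-C\sqrt{\frac{n\log n}d}\Big).
\]
\end{enumerate}
\end{thm}

The three theorems give the following characterization.

\begin{cor}
Let $n\to\infty$ with $d\le n$, $\kappa\ge\kappa_0$ fixed, $a=e_1$ and $N\gg n^{1+5\gamma}$.
\begin{enumerate}
\item For least squares, an efficient estimator exists if and only if $d=o(n)$. In that case $\tilde\theta$ is efficient.
\item For logistic regression, $\tilde\theta$ has MSE $O(1/n)$ if $d\le cn/\log n$, and it is efficient if $d=o(n/\log n)$. If $d\gg n/\log n$, every estimator has worst-case MSE at least $n^{-o(1)}$.
\end{enumerate}
\end{cor}

\begin{rque}
For least squares with $\log n\le d\le cn$ and $N\ge n^{2+5\gamma}$, the excess error of $\tilde\theta$ also has the optimal order $d/n^2$. In both problems, when $\tilde\theta$ is efficient and $\sigma$ is bounded below, $\sqrt n(\tilde\theta-\theta)/\sigma$ is asymptotically standard normal. This follows from Lyapunov's theorem, since $\|h_1\|_4$ is bounded.
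\end{rque}

\subsection{Algorithm}

The procedure uses no derivative of the loss and no information on the design. It calls the base estimator $KN$ times. With $N=\lceil n^{1+6\gamma}\rceil$, the number of calls is $O(n^{1+6\gamma}\log n)$, where $\gamma>0$ is arbitrary. A smaller $\gamma$ gives a smaller constant $c$ in Theorems~\ref{ls} and~\ref{glm}.

\begin{algorithm}[h]
\caption{Extrapolated Bagging}
\begin{algorithmic}[1]
\Procedure{ExtrapolatedBagging}{$L,\hat\theta,\gamma,N$}
\State $K\gets\lceil\gamma\log n\rceil$, \ $\tilde\theta\gets0$
\For{$j=1,\dots,K$}
\State Compute $m_j$ and $w_j$ by \eqref{weights}
\For{$i=1,\dots,N$}
\State Draw a uniform subset $U$ of size $m_j$
\State $\tilde\theta\gets\tilde\theta+w_j\hat\theta(L_U)/N$
\EndFor
\EndFor
\State \textbf{return} $\tilde\theta$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Exact Computations}\label{sec:4}

We report no simulations. The following two cases can be computed by hand.

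\subsection{Sample Variance}
Let $\hat\theta$ be the variance of the empirical law, and let $\hat v(L)$ be the unbiased sample variance. The average of $\hat\theta$ over all batches of size $m$ is $(1-1/m)\hat v(L)$. The weights extrapolate this to $1/m=0$, so $\tilde\theta=\hat v(L)$ when $N=\infty$.

\subsection{An Entry of the Precision Matrix}
Let $x\sim\mathcal N(0,I_d)$, and let $\hat\theta_m$ be the first diagonal entry of $(m^{-1}\sum_{i\le m}x_ix_i^\top)^{-1}$, so that $\theta=1$. For $m>d+1$, the inverse Wishart formula gives $\E\hat\theta_m=m/(m-d-1)$. Any average over such batch sizes with nonnegative weights therefore has bias at least $(d+1)/(n-d-1)$, whatever $N$ is. With the weights \eqref{weights} and $m_1>d+1$, the error formula for Lagrange interpolation gives
\[
|\E\tilde\theta-1|=\prod_{j=1}^K\frac{d+1}{m_j-d-1}.
\]
For $n=10^4$, $d=499$ and $K=5$, the bias falls from $1/19$ to $1/692835$. The efficient standard deviation is $\sqrt{2/n}\approx0.014$.

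\section{Conclusion}

One choice of batch sizes and weights turns least squares and logistic regression into efficient estimators up to the largest order of dimension at which efficiency is possible. That order is $n$ for least squares and $n/\log n$ for logistic regression. The weights must be allowed to be negative, and the price is a polynomial number of iterations. The constants are not optimized. Heavy-tailed designs and nonsmooth losses are not covered. The logistic lower bound uses misspecified laws, so it leaves open whether the logarithm can be removed when the logistic model is exactly true.

\appendix
\section*{Supplementary Material}

\section{Proof of Theorem \ref{general}}

We have $w_j=\prod_{i\ne j}m_j/(m_j-m_i)$. This is the value at $0$ of the $j$th Lagrange polynomial for the nodes $1/m_1,\dots,1/m_K$. Hence
\begin{equation}\label{lagrange}
\sum_jw_j\,q(1/m_j)=q(0)\quad\text{for every polynomial $q$ of degree at most $K-1$.}
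\end{equation}
Also $\sum_j|w_j|\le(4K)^{K-1}/(K-1)!\le(4e)^K\le11^K$.

Let $W_k$ be the average of $h_k(X_{i_1},\dots,X_{i_k})$ over distinct indices in $\{1,\dots,n\}$. Let $\bar V_{k,m}$ be the average, over all $U$ of size $m$, of the statistic $V_{k,m}$ computed on $L_U$.

\begin{lemma}\label{exact}
For $1\le k\le K$, we have $\sum_jw_j\bar V_{k,m_j}=W_k$.
\end{lemma}
\begin{proof}
Group the tuples $(i_1,\dots,i_k)$ by the partition $\pi$ of $\{1,\dots,k\}$ that records which indices are equal. Let $W_\pi$ be the average of $h_k$ over the tuples from $\{1,\dots,n\}$ with pattern $\pi$. A batch of size $m$ contains $(m)_{|\pi|}$ such tuples, so by symmetry
\[
\bar V_{k,m}=\sum_\pi\frac{(m)_{|\pi|}}{m^k}\,W_\pi .
\]
Each coefficient is a polynomial in $1/m$ of degree at most $k-1$. Its value at $0$ is $1$ if $|\pi|=k$, and $0$ otherwise. Apply \eqref{lagrange}.
\end{proof}

\begin{lemma}\label{variance}
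For $2\le k\le K$ and $m\ge2K$, we have $\E W_k^2\le\frac kn(4m/n)^{k-1}\E D_{k,m}^2$.
\end{lemma}
\begin{proof}
A term of $h_k$ with distinct indices is orthogonal to any function that omits one of its observations. With $\sigma_k^2=\E h_k(X_1,\dots,X_k)^2$, this gives $\E W_k^2=k!\,\sigma_k^2/(n)_k$. It also shows that, in $D_{k,m}$, the terms with distinct indices are orthogonal to those with a repeated index. Therefore
\[
\E D_{k,m}^2\ge m^{-2(k-1)}(k-1)!\,(m)_{k-1}\,\sigma_k^2 .
\]
Now use $(m)_{k-1}\ge(m/2)^{k-1}$ and $(n)_k\ge n(n/2)^{k-1}$.
\end{proof}

\begin{proof}[Proof of the theorem]
Let $\bar\theta=\E(\tilde\theta\mid L)$ and $G=\E(\bar\theta-\theta)^2$. The difference $\tilde\theta-\bar\theta$ is orthogonal to every function of $L$. As in \cite{source}, its second moment is $F/N$, where
\[
F=\sum_jw_j^2\,\E\,\V\big(\hat\theta(L_{U^{j,1}})\mid L\big)\le121^K\max_j\MSE(\hat\theta_{m_j}).
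\]
Averaging over batches does not increase the $L^2$ norm. Since $\sum_jw_j=1$, Lemma~\ref{exact} yields
\[
\Big\|\bar\theta-\theta-\sum_{k=1}^KW_k\Big\|_2\le11^K\rho .
\]
The $W_k$ are orthogonal, and $W_1=n^{-1}\sum_ih_1(X_i)$. All claims follow from Lemma~\ref{variance}, with $Q=\sum_{k=2}^K\E W_k^2$.
\end{proof}

\section{Proof of Theorem \ref{analytic}}

Take $h_k(X_1,\dots,X_k)=A_k(\xi(X_1)-\mu,\dots,\xi(X_k)-\mu)$. This is an expansion, because $\delta<\infty$ implies $\E\|\xi\|^{2K+2}<\infty$. Put $\Delta=\bar\xi_m-\mu$ and $s=2\|\Delta\|/r$. Then $V_{k,m}=A_k(\Delta,\dots,\Delta)$ is at most $b(s/2)^k$ in absolute value.

If $s\le1$, the remainder after $K$ terms is at most $bs^{K+1}$. If $s>1$, it is at most $M+bs^K\le2Ms^{K+1}$. This gives the bound on $\rho$. In the same way, $(\hat\theta_m-\theta)^2\le b^2+M^2s^{2K+2}$, which gives the bound on $F$.

Given $\Delta$, the variable $D_{k,m}$ is a linear form in $\xi(X_0)-\mu$ of norm at most $br^{-k}\|\Delta\|^{k-1}$. Hence $\E D_{k,n}^2\le b^2v^2r^{-2}\delta^{2(k-1)}$. The case $k=1$ bounds $\sigma^2$. Taking $m=n$ in Theorem~\ref{general} bounds $Q$, since $\sum_{k\ge2}k(4\delta^2)^{k-1}\le13\delta^2$. \qed

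\section{Proof of Theorem \ref{ls}}

We use standard concentration bounds, which follow from a net argument and Bernstein's inequality \cite[Chapters 2 and 4]{vershynin}. Let $(x_i,\chi_i)$ be i.i.d., with $x_i\in\R^d$ being $\kappa$-sub-Gaussian and $|\chi_i|\le\kappa$. For $t\ge1$, each of the following holds with probability at least $1-2e^{-t}$, where $C$ depends only on $\kappa$:
\begin{equation}\label{conc}
\begin{gathered}
|x_1|^2\le C(d+t),\qquad
\Big|\frac1m\sum_{i\le m}(\chi_ix_i-\E\chi_ix_i)\Big|\le C\sqrt{\frac{d+t}m},\\
\Big\|\frac1m\sum_{i\le m}(\chi_ix_ix_i^\top-\E\chi_ix_ix_i^\top)\Big\|\le C\Big(\sqrt{\frac{d+t}m}+\frac{d+t}m\Big).
\end{gathered}
\end{equation}

Apply Theorem~\ref{analytic} to $\xi=(xx^\top,xy)$, with the norm $\|(Z,u)\|=\|Z\|+|u|$ and the function $f(Z,u)=a^\top Z^{-1}u$. For $\|Z\|\le1/(2\kappa)$,
\[
f(H+Z,\,H\beta^*+u)=\theta+\sum_{k\ge1}a^\top(-H^{-1}Z)^{k-1}H^{-1}(u-Z\beta^*).
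\]
Symmetrizing a multilinear form does not increase its norm. We may thus take $r=1/\kappa$ and $b=\max(1,|\beta^*|)\le2\kappa^3$.

A linear form of norm at most one has the form $x^\top Yx+(u\cdot x)y$, where $|u|\le1$ and $Y$ has nuclear norm at most one. The fourth moment bounds then give $v\le C$. Integrating \eqref{conc} for the vector $(x,y)$ gives $\delta^2\le C(d+\log n)/n$.

For $c$ small, $d\le cn$ forces $n$ to be large and $22\delta\le e^{-3/\gamma}$. The truncation is then inactive when $\|\bar\xi_m-\mu\|\le r/2$, and we may take $M=2n$. We obtain
\[
11^K\rho\le4n(22\delta)^K\le4n^{-2},\qquad Q\le C\frac{d+\log n}{n^2},\qquad F\le C\,121^K\le Cn^{5\gamma}.
\]
Theorem~\ref{general} completes the proof. \qed

\section{Proof of Theorem \ref{glm}}

In this section $C$ depends only on $\kappa$. We choose constants in the following order. First, $R=11e^{4/\gamma}$. Then $r\le1/R$ is small in terms of $\kappa$ and $R$. Then $A$ is large in terms of $\kappa,R,r$. Put
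\[
m_*=\lceil A(d+\log n)\log n\rceil .
\]
Finally, $c$ is so small that $m_*\le n/8$ and $n$ is large in terms of all the previous constants. Note that $K\le2\log n$ and $m_*\ge2K$. Dot products of complex vectors are bilinear.

\subsection{The expansion}

Write $\psi(x\cdot\beta^*+u,y)=\sum_{j\ge0}c_j(X)u^j$. Cauchy's inequality gives $|c_j|\le\kappa$. Put
\[
\varphi(u,X)=\sum_{j=2}^Kc_j(X)u^j,\qquad g(u,X)=c_0(X)+c_1(X)u+\varphi(u,X).
\]
For $|u|\le r$ we have $|\partial_u\varphi|\le6\kappa r$. Let $\xi(X)$ be the polynomial map $b\mapsto x\,g(x\cdot b,X)$ on $\mathbb C^d$. It lies in a finite-dimensional space and has moments of all orders. Its mean is
\[
\mu(b)=Hb+\Phi(b),\qquad\Phi(b)=\E[x\,\varphi(x\cdot b,X)].
\]

Let $\mathcal B=\{b\in\mathbb C^d:|b|\le r/\sqrt K\}$. For $b\in\mathcal B$ we have $\|x\cdot b\|_{4K}\le2\kappa\sqrt{4K}\,|b|\le4\kappa r$. Summing geometric series and using H\"older's inequality gives
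\begin{equation}\label{pop}
\|g(x\cdot b,X)\|_4\le2\kappa,\qquad
\|D\Phi(b)\|\le C\|\partial_u\varphi(x\cdot b,X)\|_2\le Cr\qquad(b\in\mathcal B).
\end{equation}

We have $\mu(0)=0$, and $D\mu(0)=H$ is invertible. By the holomorphic implicit function theorem, each polynomial map $\Gamma$ near $\mu$ has a unique zero $\mathbf b(\Gamma)$ near $0$, and this zero is holomorphic in $\Gamma$. Let $A_k$ be the symmetric Taylor forms at $\mu$ of $f(\Gamma)=a\cdot\mathbf b(\Gamma)$. They are real on real arguments. We use the expansion
\[
h_k(X_1,\dots,X_k)=A_k(\xi(X_1)-\mu,\dots,\xi(X_k)-\mu),
\]
whose first term is \eqref{influence}.

For a sample of size $m$, put $\Delta=\bar\xi_m-\mu$ and $b(z)=\mathbf b(\mu+z\Delta)$. Let $J(z)$ be the Jacobian of $\mu+z\Delta$ at $b(z)$. For $z$ near $0$,
\begin{align}
a\cdot b(z)&=\sum_{k\ge1}V_{k,m}z^k,\label{genV}\\
-a^\top J(z)^{-1}\big(\xi(X_0)-\mu\big)(b(z))&=\sum_{k\ge1}kD_{k,m}z^{k-1}.\label{genD}
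\end{align}
Indeed, both sides of \eqref{genD} equal the derivative of $f$ at $\mu+z\Delta$ in the direction $\xi(X_0)-\mu$.

\subsection{Continuation along a random line}

\begin{lemma}\label{key}
Let $m_*\le m\le n$ and let $s\ge1$ be an integer. There is an event $\Omega_s$ of probability at least $1-n^{-30s}$ on which $b(z)$ extends holomorphically to $|z|<R/s^2$, as a zero of $\mu+z\Delta$, with
\[
b(z)\in\mathcal B,\qquad\|J(z)^{-1}\|\le2\kappa,\qquad\max_{i\le m}|x_i\cdot b(z)|\le3r/4 .
\]
On $\Omega_1$ we also have $|\hat\theta_m-\theta-a\cdot b(1)|\le CR^{-K}$.
\end{lemma}

\begin{proof}
We first solve a truncated equation, and then show that the truncation is never active.

\emph{Step 1: concentration.} Put
\[
\hat u=\frac1m\sum_ic_0(X_i)x_i,\qquad
\hat H=\frac1m\sum_ic_1(X_i)x_ix_i^\top,\qquad
\hat\Sigma=\frac1m\sum_ix_ix_i^\top .
\]
Apply \eqref{conc} with $t=40s\log n$. With probability at least $1-n^{-35s}$, the bounds
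\begin{equation}\label{good}
|\hat u|+\|\hat H-H\|\le\frac{Cs}{\sqrt{A\log n}},\qquad\|\hat\Sigma\|\le Cs
\end{equation}
hold for the full sums and for the sums with any one index omitted, and moreover $\max_i|x_i|^2\le Cs(d+\log n)$. The factor $1/m$ is kept when an index is omitted.

\emph{Step 2: a truncated equation.} Let $\tilde\varphi(u,X)=\varphi(\Pi u,X)$, where $\Pi$ is the projection of $\mathbb C$ onto the disk $|u|\le r$. This function is $6\kappa r$-Lipschitz in $u$ on all of $\mathbb C$. Define
\[
\Psi_z(b)=-H^{-1}\Big\{(1-z)\Phi(b)+z\Big[\hat u+(\hat H-H)b+\frac1m\sum_ix_i\tilde\varphi(x_i\cdot b,X_i)\Big]\Big\}.
\]
When $\max_i|x_i\cdot b|\le r$, the equation $\Psi_z(b)=b$ is exactly $(\mu+z\Delta)(b)=0$.

By the Cauchy--Schwarz inequality, the last average is $6\kappa r\|\hat\Sigma\|$-Lipschitz in $b$. For $|z|\le R/s^2$, \eqref{pop} and \eqref{good} therefore show that $\Psi_z$ has Lipschitz constant at most
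\begin{equation}\label{lip}
CRr+CR/\sqrt A\le1/2
\end{equation}
on $\mathcal B$. Also $|\Psi_z(0)|\le CR/(s\sqrt{A\log n})\le r/(2\sqrt K)$. Hence $\Psi_z$ has a unique fixed point $\tilde b(z)\in\mathcal B$, and
\begin{equation}\label{size}
|\tilde b(z)|\le\frac{CR}{s\sqrt{A\log n}}.
\end{equation}
On $\mathcal B$ we have $|\Psi_z-\Psi_{z'}|\le Cs|z-z'|$, so $\tilde b$ is $Cs$-Lipschitz in $z$.

\emph{Step 3: leaving one point out.} Define $\Psi_z^{(i)}$ by omitting index $i$ from all three sums in $\Psi_z$. If \eqref{good} holds for the sums without $i$, Step 2 gives a fixed point $\tilde b^{(i)}(z)$ that satisfies \eqref{size}. Otherwise set $\tilde b^{(i)}(z)=0$. This vector is independent of $X_i$. For fixed $z$, the variable $t_i=x_i\cdot\tilde b^{(i)}(z)$ thus satisfies
\[
\mathbb P(|t_i|>r/4)\le2\exp\Big(-\frac{r^2s^2A\log n}{CR^2}\Big)\le n^{-40s}.
\]
Take a net of the disk $|z|\le R/s^2$ with mesh $1/(s^2n)$ and at most $CR^2n^2$ points. Let $\Omega_s$ be the event that the bounds of Step 1 hold and that $|t_i|\le r/4$ for every $i$ and every net point. A union bound gives $\mathbb P(\Omega_s)\ge1-n^{-30s}$.

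On $\Omega_s$, at a net point, the contraction property gives
\[
|\tilde b-\tilde b^{(i)}|\le2\big|\Psi_z(\tilde b^{(i)})-\Psi_z^{(i)}(\tilde b^{(i)})\big|\le\frac{C|z|\,|x_i|}m .
\]
Hence $|x_i\cdot\tilde b(z)|\le r/4+CR/A\le r/2$. The map $z\mapsto x_i\cdot\tilde b(z)$ is $Cs^2\sqrt n$-Lipschitz. On the whole disk it is therefore bounded by $r/2+C/\sqrt n\le3r/4$.

\emph{Step 4: holomorphy.} The truncation is inactive in a neighborhood of $\tilde b(z)$, so $\tilde b(z)$ is a zero of $\mu+z\Delta$. The estimates behind \eqref{lip} show that the Jacobian $J$ at this zero satisfies $\|I-H^{-1}J\|\le1/2$, whence $\|J^{-1}\|\le2\kappa$. A continuous branch of nondegenerate zeros is holomorphic, by the implicit function theorem. Since $\tilde b(0)=0$, this branch extends $b(z)$.

\emph{Step 5: comparison with the estimator.} Let $s=1$. The vector $b(1)$ is real, because $\Psi_1$ preserves real vectors. For $|u|\le r$, the true score differs from $g$ by at most $2\kappa r^{K+1}$. The gradient of the empirical loss at $\beta^*+b(1)$ thus has norm at most $Cr^{K+1}$.

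Consider the real ball around this point of radius $r/(4\max_i|x_i|)\ge r/(C\sqrt n)$. At every $\beta$ in this ball, $\max_i|x_i\cdot(\beta-\beta^*)|\le r$. The empirical Hessian there is at least $\hat H-6\kappa r\hat\Sigma\succeq I/(2\kappa)$. Since $r^K\le R^{-K}\le n^{-4}$, the loss is strictly larger on the boundary than at the center. By convexity it has a unique global minimizer, and this minimizer is within $Cr^{K+1}$ of the center. The truncation to $[-n,n]$ is inactive, and the last claim follows.
\end{proof}

\subsection{End of the proof}

Fix $m\in[m_*,n]$, and let $S$ be the smallest $s$ for which $\Omega_s$ holds. Since $s+1\le2^s$ and $16^K\le n^6$,
\begin{equation}\label{tail}
\E\big[S^{4K}\mathbf 1_{S>1}\big]\le\sum_{s\ge1}(s+1)^{4K}n^{-30s}\le2n^{-24}.
\end{equation}
Cauchy's inequality applied to \eqref{genV} gives $|V_{k,m}|\le(S^2/R)^k$ for all $k$. Consequently,
\[
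\Big|\hat\theta_m-\theta-\sum_{k=1}^KV_{k,m}\Big|\le CR^{-K}+3nS^{2K}\mathbf 1_{S>1}.
\]
By \eqref{tail} and the choice of $R$, we get $11^K\rho\le Cn^{-4}$. Similarly $\MSE(\hat\theta_m)\le C$, so $F\le Cn^{5\gamma}$.

By \eqref{pop} and Lemma~\ref{key}, the left side of \eqref{genD} has $L^2$ norm at most $C$ with respect to $X_0$, uniformly over $|z|<R/S^2$. Cauchy's formula and Minkowski's inequality give
\[
\E(D_{k,m}^2\mid X_1,\dots,X_m)\le CS^{4(k-1)}.
\]
Thus $\E D_{k,m}^2\le C$ for $k\le K$, by \eqref{tail}. Using this at $m=m_*$ in Theorem~\ref{general},
\[
Q\le\frac Cn\sum_{k\ge2}k\Big(\frac{4m_*}n\Big)^{k-1}\le\frac{Cm_*}{n^2}.
\]
Finally, $\sigma^2\le C$ by \eqref{influence}, and Theorem~\ref{general} gives the result. \qed

\section{Proof of Theorem \ref{lower}}

All constants in this section are absolute. Put $p=d-1$ and write $x=(\omega,\zeta)\in\R\times\R^p$, so that $\theta$ is the coefficient of $\omega$. Recall that if a likelihood ratio has second moment at most $1+\eta$, then the two laws are within $\sqrt\eta/2$ in total variation.

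\subsection{Least squares}

For $\nu\in\R^p$ with $|\nu|\le1/2$, let $P_\nu$ be the centered Gaussian law under which $(\omega,y)$ and $\zeta$ are each standard and
\[
\E(\omega\zeta)=\E(y\zeta)=\nu/\sqrt2 .
\]
Its covariance has spectrum in $[1/2,3/2]$, so $P_\nu\in\mathcal L(d,\kappa_0)$. Put $\tilde\omega=\omega-\nu\cdot\zeta/\sqrt2$ and $\tilde y=y-\nu\cdot\zeta/\sqrt2$. Regressing out $\zeta$ gives
\[
\theta_\nu=-\frac{|\nu|^2}{2-|\nu|^2},\qquad
h_1^\nu=\frac{\tilde\omega(\tilde y-\theta_\nu\tilde\omega)}{1-|\nu|^2/2}.
\]
Under $P_\nu$, the variable $h_1^\nu-\omega y$ is centered and has $L^2$ norm at most $C|\nu|$.

Mehler's formula, applied to $(\omega+y)/\sqrt2$ and $\nu\cdot\zeta/|\nu|$, gives
\[
\E_0\Big[\frac{dP_\nu}{dP_0}\frac{dP_{\nu'}}{dP_0}\Big]=\sum_{k\ge0}(\nu\cdot\nu')^k=\frac1{1-\nu\cdot\nu'} .
\]
Draw $\nu$ uniformly from $\{\pm\varepsilon/\sqrt p\}^p$, where $\varepsilon^2=c_1\sqrt p/n$. The likelihood ratio of the mixture of the $P_\nu^{\otimes n}$ against $P_0^{\otimes n}$ has second moment
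\[
\E(1-\nu\cdot\nu')^{-n}\le\E e^{2c_1|Z|},
\]
where $\sqrt pZ$ is a sum of $p$ independent signs. For $c_1$ small, the total variation distance is therefore at most $1/4$. Every test then has error probabilities summing to at least $3/4$.

Let $e=\sup\Ex(\theta')$. Reject $P_0$ when $|\theta'-n^{-1}\sum_i\omega_iy_i|>\varepsilon^2/4$. Since $|\theta_\nu|\ge\varepsilon^2/2$, Chebyshev's inequality bounds the sum of the errors by
\[
\frac{80e}{\varepsilon^4}+\frac C{n\varepsilon^2}.
\]
The last term is at most $1/4$ for $d\ge d_0$. Thus $e\ge\varepsilon^4/160\ge cd/n^2$. The test $|\theta'|>\varepsilon^2/4$ gives the bound on the MSE in the same way. \qed

\subsection{Logistic regression}

For $\mu\in\R^p$, $0\le\alpha\le1/4$ and $\lambda>0$, let $P_{\mu,\alpha}$ be the equal mixture of two populations.
\begin{itemize}
\item[(I)] $\omega=0$, $y$ is a uniform sign, and $\zeta\mid y\sim\mathcal N(y\mu,I_p)$.
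\item[(II)] $\zeta\sim\mathcal N(0,I_p)$, $\omega$ is a sign with $\E(\omega\mid\zeta)=\alpha\sin(\lambda\mu\cdot\zeta)$, and $y$ is an independent uniform sign.
\end{itemize}
We will see that the oscillation moves $\theta$ by an amount exponential in $-\lambda$. The uncertainty on $\mu$ damps its visibility by a factor exponential in $-\lambda^2d/n$.

\begin{lemma}\label{separation}
Let $1/2\le|\mu|\le2$, and let $\lambda$ exceed a large constant. Then $P_{\mu,\alpha}\in\mathcal G_\ell(d,\kappa_0)$. Moreover, $\theta=0$ if $\alpha=0$, and in general $|\theta|\ge c\alpha e^{-C\lambda}$.
\end{lemma}
\begin{proof}
The vector $x$ is $C$-sub-Gaussian. In population (II) we have $|\E\omega\zeta|\le\alpha$, so $\E xx^\top\succeq\frac34I$. The Paley--Zygmund inequality then gives $\mathbb P(|u\cdot x|\ge c)\ge c$ in that population, for every unit $u$. Since $y$ is an independent sign there, the population loss is strictly convex and at least $c|\beta|$. It equals $\log2$ at $\beta=0$, so its minimizer satisfies $|\beta^*|\le C$. For a large constant $C'$, the event $\{|u\cdot x|\ge c,\ |x\cdot\beta^*|\le C'\}$ has probability bounded below. This gives $H\succeq cI$ and proves membership in the class.

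The law is invariant under the orthogonal maps of $\zeta$ that fix $\mu$. Hence $\beta^*=(\theta,\tau\mu)$ for a scalar $\tau$. If $\alpha=0$, the law is also invariant under $\omega\mapsto-\omega$, so $\theta=0$.

With $T=\mu\cdot\zeta$, the score equations give
\[
\E\Big[T\tanh\frac{\theta\omega+\tau T}2\Big]=\frac{|\mu|^2}2,\qquad
\E\Big[\omega\tanh\frac{\theta\omega+\tau T}2\Big]=0 .
\]
The first equation and $|\tanh t|\le|t|$ imply $|\theta|+|\tau|\ge c$. If $|\theta|\ge c/2$, we are done. Otherwise $q=|\tau||\mu|$ lies in a fixed compact subinterval of $(0,\infty)$. The second equation involves only population (II). As $\tanh$ is $1$-Lipschitz, it yields
\[
\frac{|\theta|}2\ge\alpha\,\big|\E[\sin(\eta Z)\tanh(qZ/2)]\big|,\qquad Z\sim\mathcal N(0,1),\quad\eta=\lambda|\mu| .
\]
Move the contour of the integral $\E[e^{i\eta Z}\tanh(qZ/2)]$ to the line $\operatorname{Im}t=2\pi/q$, on which $|\tanh(qt/2)|\le1$. We cross one pole, at $i\pi/q$, where $\tanh(qt/2)$ has residue $2/q$. Taking imaginary parts,
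\[
\E[\sin(\eta Z)\tanh(qZ/2)]=\frac{2\sqrt{2\pi}}q\,e^{\pi^2/(2q^2)}e^{-\pi\eta/q}+O\big(e^{-2\pi\eta/q}\big),
\]
uniformly over the range of $q$. For large $\lambda$, this is at least $ce^{-C\lambda}$.
\end{proof}

Now take
\[
\alpha^2=\frac p{32n},\qquad\lambda^2=\frac{8n\log n}p .
\]
Since $d_0\le d\le n$, we have $\alpha\le1/4$, and $\lambda$ is large. Draw $\mu\sim\mathcal N(0,I_p/p)$. Let $M_\alpha$ and $M_0$ be the resulting mixtures of $P_{\mu,\alpha}^{\otimes n}$ and $P_{\mu,0}^{\otimes n}$.

Condition on the population labels, which are read from $\omega$, and on the $n_1$ observations from population (I). These have the same law under both mixtures. Given them, $\mu$ is Gaussian with covariance $I_p/(p+n_1)$. Under $M_0$, the other observations do not depend on $\mu$. The conditional likelihood ratio is therefore the posterior mean of
\[
\prod_{i\in\text{(II)}}\big(1+\alpha\,\omega_i\sin(\lambda\mu\cdot\zeta_i)\big).
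\]
For standard Gaussian $\zeta$,
\[
\E[\sin(\lambda\mu\cdot\zeta)\sin(\lambda\mu'\cdot\zeta)]
=\tfrac12\big(e^{-\lambda^2|\mu-\mu'|^2/2}-e^{-\lambda^2|\mu+\mu'|^2/2}\big).
\]
The conditional second moment of the ratio is thus at most
\[
\E\exp\big(n\alpha^2e^{-\lambda^2|\mu-\mu'|^2/2}\big),
\]
where $\mu,\mu'$ are independent posterior draws. The variable $|\mu-\mu'|^2/2$ has the law of $\chi^2_p/(p+n_1)$, and $p+n_1\le2n$. On $\{\chi_p^2\ge p/2\}$, the inner exponential is at most $n^{-2}$. The complementary event has probability at most $e^{-p/16}$. So the second moment is at most
\[
e^{1/n}+e^{p/32-p/16}.
\]

For $d_0$ large, $M_\alpha$ and $M_0$ are therefore within $1/2$ in total variation, and the prior probability of $|\mu|\notin[1/2,2]$ is at most $1/10$. Let $\varepsilon=c\alpha e^{-C\lambda}$ be the separation in Lemma~\ref{separation}. The test $|\theta'|>\varepsilon/2$ gives
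\[
\frac12\le\frac2{10}+\frac8{\varepsilon^2}\sup_{\mathcal G_\ell(d,\kappa)}\MSE(\theta').
\]
Substituting the values of $\alpha$ and $\lambda$ completes the proof. \qed

\end{document}
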